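# Computational Phase Transitions for Error Exponents in Shifted Mean Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the risk of an efficient test can be when detection is easy. In the shifted mean model of Wang, Gu and Liu (2015), a fraction $\alpha$ of $n$ Gaussian observations is shifted by $\beta$ on a hidden set of coordinates. When the two components are well separated, the optimal risk is $\exp(-\Theta(n\alpha))$, while their efficient tests guarantee only the exponent $n\alpha^2\beta^2$. We identify an explicit exponent $\Gamma$, polynomially larger than the latter, and attain it with a semidefinite program. For sparse sets and perfect matchings, we prove a matching unconditional lower bound for all tests whose level is certified by a low-order statistic. This class contains our test, as well as oracle algorithms run on actual data. As $n$ grows, $\Gamma$ can pass through arbitrarily many jumps before it reaches $n\alpha$, all inside the tractable regime. For high-dimensional sparse sets below the first jump, the lower bound extends to every polynomial-time test under the ordinary planted clique conjecture, and it is tight up to a constant factor.

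## 1 Introduction

A computational phase diagram records where efficient tests have vanishing risk. It leaves a further question open: where the risk vanishes, can an efficient test make it vanish at the optimal rate? We study this question through the *error exponent* $\log(1/R)$ of a test with risk $R$.

Consider $n$ independent observations in $\mathbb R^d$ and the problem
$$
H_0:\ \mathbb P_0=N(0,I_d),\qquad H_1:\ \mathbb P_S=(1-\alpha)N(0,I_d)+\alpha N(\beta\mathbf 1_S,I_d)\ \text{ for some }S\in\mathcal C, \tag{1.1}
$$
where $\mathcal C$ is a class of $s$-subsets of $[d]$ and $s\le\sqrt d$. Put
$$
N=n\alpha^2,\qquad \mu=\beta\sqrt s .
$$
For small $\beta$, Wang, Gu and Liu (2015) locate the computational threshold at $N\beta^2\approx1$. Their oracle model has an explicit tail probability $\xi$, so their results also concern exponents. Their Theorem 5.5 gives risk of order $\xi$ with polynomially many queries when $\log(1/\xi)=o(N\beta^2)$. Their lower bounds meet essentially the same barrier, because the oracle may distort all of its answers at once by order $\sqrt{\log(1/\xi)/n}$. Actual data pay much more for such a joint deviation. We determine how far the exponent can be improved.

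Suppose that $\mu$ is large and that the first $k\ge1$ moments of the signal are visible entry by entry:
$$
N\beta^{2k}\gg1\gg N\beta^{2k+2}. \tag{1.2}
$$
With $r=(N\beta^{2k+2})^{-1/2}$, define
$$
\Gamma=\begin{cases}
\min\{n\alpha,\ N\mu^{2k}\}, & k=1\text{ or }k\text{ even},\\[2pt]
\min\big\{n\alpha,\ N\mu^{2k},\ \max\{N\mu^{2k-2},\ n\alpha\mu^2r^{2-k}\}\big\}, & k\ge3\text{ odd}.
\end{cases} \tag{1.3}
$$
Our results are as follows.

- Without computational limits, the optimal exponent is of order $n\alpha$ (Proposition 4.4).
- A polynomial-time test attains the exponent $\Gamma$ up to logarithmic factors, for every class $\mathcal C$ (Theorem 4.5).
- For sparse sets and perfect matchings, no test of low order, in the sense of Definition 3.1, improves on $\Gamma$ by a polynomial factor (Theorem 4.2). Our test has low order, so this determines the optimal exponent of that class.
- For sparse sets with $k=1$, $s^2\ll d$ and $n\le d$, the same conclusion holds for all polynomial-time tests under the planted clique conjecture (Theorem 4.3 and §4.4).

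Formula (1.3) describes the most likely way for the alternative to escape an efficient test. With probability about $e^{-n\alpha}$, no observation is shifted. With probability about $\exp(-N\mu^{2k})$, the shifted observations are present, but the noise in the other observations cancels their first $k$ moments. The signal is then statistically evident and computationally hidden. When $k$ is odd, a few outliers on the opposite side can instead cancel the $k$-th moment. They must stay close enough to keep moment $k+1$ invisible, which produces the term containing $r$.

### 1.1 Related Works

Reductions from planted clique (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan et al., 2018) show that efficient tests fail in the hard regime. Moitra and Wein (2023), Hirahara and Shimizu (2024), and Nagda and Wein (2026) study the precise error probabilities of efficient tests in that regime. Goswami and Mukherjee (2026) determine sharp minimax risks for submatrix detection on both sides of the statistical boundary, using sum and scan tests. We are not aware of an earlier determination of a computationally constrained error exponent inside the easy regime of such a problem.

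Bounding an exponent by a change of measure is classical. Meyer et al. (2025) develop a computational Stein lemma and show that computationally indistinguishable distributions give the same efficient exponent. Our lower bounds use this principle. Their main separations come from pseudorandomness and have efficient exponent zero. Georgiev and Hopkins (2022) prove a tradeoff between confidence and efficiency for private estimators. Here there is no privacy constraint and no contamination.

Several of our tools have known sources.

- Hiding a direction by moment matching is due to Diakonikolas et al. (2017). Diakonikolas et al. (2022) use it for sparse list-decoding, and also control sparse directions through entrywise moments. Our task is to find the construction of least relative entropy and to prove that it is optimal.
- Our notion of order is the samplewise degree of Brennan et al. (2021).
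- Our reduction adapts the rejection kernels of Ma and Wu (2015) and Brennan et al. (2018), and the Bernoulli rotations of Brennan and Bresler (2020). The last work obtains centered sparse mixtures from a partite clique conjecture. The ordinary conjecture suffices here because we can afford both a polynomial loss in relative entropy and polynomially many trials.
- Our statistic is a sum-of-squares relaxation of a Wasserstein projection statistic; see Lin et al. (2024) for such statistics.

## 2 Background

**Scaling:** Each of $s,n,1/\alpha,1/\beta$ equals $d^{p+o(1)}$ for its own fixed $p>0$. We write $a\ll b$ if $a\le d^{-c}b$ for some constant $c>0$. Constants $c,C>0$ may depend on the four powers, and all statements are for sufficiently large $d$. Throughout, we assume $\mu\gg1$ and (1.2). Apart from boundary values of the powers, this covers the tractable regime with separated components.

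**Structure Classes:** Let $Z=|S\cap S'|$ for independent uniform $S,S'\in\mathcal C$. Our unconditional lower bound requires
$$
\mathbb E\,e^{Z}\le C_0 \tag{2.1}
$$
for a constant $C_0$. Consider either the class of all $s$-sets with $s\le\sqrt d$, or the perfect matchings of $K_{s,s}$ with $d=s^2$. In both cases every factorial moment of $Z$ is at most one, so (2.1) holds with $C_0=e^{e-1}$.

**Risk Measure:** For a test $\phi$, put
$$
R(\phi)=\mathbb P_0^n(\phi=1)+\overline{\mathbb P}(\phi=0),\qquad \overline{\mathbb P}=|\mathcal C|^{-1}\textstyle\sum_{S\in\mathcal C}\mathbb P_S^n .
$$
For any distributions $\{\mathbb Q_S\}$, define $\overline{\mathbb Q}$ in the same way. Data processing and joint convexity of relative entropy give
$$
\overline{\mathbb Q}(\phi=0)\,\log\frac1{\overline{\mathbb P}(\phi=0)}\le n\max_S \mathrm{KL}(\mathbb Q_S\|\mathbb P_S)+\log2. \tag{2.2}
$$

**Gaussian Facts:** Let $G\sim N(0,1)$ have density $g$. The monic Hermite polynomials satisfy $\mathbb E H_j(u+G)=u^j$ and $H_j'=jH_{j-1}$. For a multi-index $a$, let $H_a(x)=\prod_lH_{a_l}(x_l)$. For unit vectors $v,v'$,
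$$
H_j(\langle v,x\rangle)=\sum_{|a|=j}\frac{j!}{a!}v^aH_a(x),\qquad
\mathbb E_0\big[H_j(\langle v,x\rangle)H_l(\langle v',x\rangle)\big]=\mathbb 1(j=l)\,j!\,\langle v,v'\rangle^j. \tag{2.3}
$$
We use three standard inequalities.

- *Hypercontractivity:* a polynomial $p$ of degree $j$ in standard Gaussians has $\|p\|_q\le q^{j/2}\|p\|_2$ for $q\ge2$.
- *Poincaré:* $\operatorname{Var}f(u+G)\le\mathbb Ef'(u+G)^2$.
- *Concentration:* a $1$-Lipschitz function of standard Gaussians exceeds a median by more than $t$ with probability at most $e^{-t^2/2}$. The same bound holds below the median.

## 3 Computational Models

A statistic has *order $D$* if it is a sum of functions in $L^2(\mathbb P_0^n)$, each depending on at most $D$ observations. Its dependence on those observations is arbitrary.

**Definition 3.1** (Order of a Test). A test $\phi$ has order $D$ if there is a statistic $F$ of order $D$ such that $\phi\le F$ pointwise and $\mathbb E_0F^2\le1/4$.

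Such a test may use unlimited computation, but it can reject only when a low-order statistic is abnormally large. Two families of examples explain the definition.

First, let $p$ be a polynomial of degree $j$ in the data. The test $\mathbb 1(|p|>t)$ has order $2j$ whenever $t\ge 2^{j+1}\|p\|_2$. To see this, take $F=p^2/t^2$ and apply hypercontractivity.

Second, take an algorithm in the oracle model of Wang, Gu and Liu, with a finite space $\mathcal Q$ of queries $q:\mathbb R^d\to[-1,1]$. Its tolerances under the null are
$$
\tau_q=\max\Big\{\frac{2\Lambda}{3n},\sqrt{\frac{2\Lambda\operatorname{Var}_0q}{n}}\Big\},\qquad \Lambda=\log(|\mathcal Q|/\xi).
$$
Suppose it accepts whenever all responses are within tolerance of the null means, and run it on sample averages. Let $\Delta_q=n^{-1}\sum_iq(x_i)-\mathbb E_0q$ and $m=\lceil\log(2|\mathcal Q|)\rceil$. Then
$$
\phi\le F=\textstyle\sum_q(\Delta_q/\tau_q)^{2m}.
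$$
Bernstein's inequality gives $\|\Delta_q\|_{4m}\le C(\sqrt{m\operatorname{Var}_0q/n}+m/n)$. If $\log(1/\xi)$ is at least a large constant times $m$, this is at most $\tau_q/e$. Hence $\|F\|_2\le|\mathcal Q|e^{-2m}\le1/2$, and the test has order $2m$. Its actual risk may be far smaller than $\xi$.

For unrestricted polynomial-time tests we use the following assumption.

**Hypothesis 3.2** (Planted Clique). For every $c>0$ and every sequence with $M\to\infty$ and $\kappa\le M^{1/2-c}$, no randomized polynomial-time algorithm distinguishes, with error tending to zero, between $G(M,1/2)$ and the same graph with a uniformly placed $\kappa$-clique.

As is customary for reductions to Gaussian models, algorithms are given the numerical parameters and can perform real arithmetic and Gaussian sampling.

## 4 Error Exponents for Shifted Mean Detection

### 4.1 Computational Lower Bounds

We first construct a modification of the alternative that is cheap in relative entropy and has very small pairwise correlations. The function $h$ below is the overlap function in Condition 4.3 of Wang, Gu and Liu, computed for the modified family.

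**Lemma 4.1.** Suppose $\Gamma<n\alpha$, and fix $\epsilon>0$. There are distributions $\mathbb Q_S$, a function $h$, and a number $\delta\ll1$ such that
$$
n\,\mathrm{KL}(\mathbb Q_S\|\mathbb P_S)\le d^\epsilon\Gamma,\qquad
\mathbb E_0\Big[\frac{d\mathbb Q_S}{d\mathbb P_0}\frac{d\mathbb Q_{S'}}{d\mathbb P_0}\Big]=h(|S\cap S'|),
$$
and
$$
0\le n\,(h(z)-1)\le\delta z^{k+1}e^{\delta z}\qquad(0\le z\le s). \tag{4.1}
$$
If $k=1$ or $k$ is even, $d^\epsilon$ can be replaced by a constant.

*Proof.* We cancel $k$ moments along the signal direction. The construction is in §5.1. ∎

**Theorem 4.2.** Assume (2.1). For every $\epsilon>0$ there is $c>0$ such that every test of order at most $d^c$ satisfies
$$
R(\phi)\ge\overline{\mathbb P}(\phi=0)\ge\exp(-d^\epsilon\Gamma).
$$
If $k=1$ or $k$ is even, $d^\epsilon$ can be replaced by a constant.

*Proof.* A low-order test accepts with constant probability under $\overline{\mathbb Q}$, and (2.2) then applies. The details are in §5.2. ∎

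The bound holds for the type-II error alone. The next theorem removes the restriction on the test when $k=1$.

**Theorem 4.3.** Let $\mathcal C$ consist of all $s$-sets. Suppose that
$$
k=1,\qquad \alpha\mu^2\ll1,\qquad s^2\ll d,\qquad n\alpha\mu^2\ll d.
$$
Under Hypothesis 3.2, every randomized polynomial-time test satisfies
$$
\log(1/R(\phi))=O(N\mu^2)=O(\Gamma).
$$
The last of the four conditions follows from the second when $n\le d$.

*Proof.* We turn a planted clique into a centered mixture whose relative entropy from the alternative is at most $N\mu^2$. The reduction is in §5.3. ∎

### 4.2 Information-theoretical Lower Bound

**Proposition 4.4.** For every class $\mathcal C$ of $s$-sets,
$$
(1-\alpha)^n\le\inf_\phi R(\phi)\le e^{-cn\alpha}.
$$

*Proof.* The lower bound comes from the event that no observation is shifted. A scan test matches it, as shown in §5.4. ∎

### 4.3 Upper Bounds

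Let $K=2\lceil k/2\rceil$ and $\tau=(\log d)^K/\sqrt n$. A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $K$ in $z\in\mathbb R^d$, with $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}p^2\ge0$ whenever $\deg p\le K/2$. For data $X=(x_1,\dots,x_n)$, define $W(X)\ge0$ by
$$
W(X)^2=\min_{\widetilde{\mathbb E}_1,\dots,\widetilde{\mathbb E}_n}\ \sum_{i=1}^n\widetilde{\mathbb E}_i\|z-x_i\|^2
\quad\text{subject to}\quad
\Big|\frac1n\sum_{i=1}^n\widetilde{\mathbb E}_iH_a(z)\Big|\le\tau\quad(1\le|a|\le K). \tag{4.2}
$$
This semidefinite program measures, in relaxed form, how far the data must move before their moments look Gaussian entry by entry. Given a threshold $t$, our test accepts if $W\le t$ and rejects if $W\ge2t$. Either answer is allowed in between.

**Theorem 4.5.** For a suitable $t$, this test runs in polynomial time, has order $O(\log d)$, and satisfies
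$$
\mathbb P_0^n(\phi=1)+\max_{|S|=s}\mathbb P_S^n(\phi=0)\le\exp\big(-\Gamma/(\log d)^C\big).
$$
If $k=1$ or $k$ is even, $(\log d)^C$ can be replaced by a constant.

*Proof.* The statistic $W$ is Lipschitz, so it is enough to separate its typical values under the two hypotheses. We do this in §5.5 using a univariate polynomial whose second derivative is bounded below. ∎

### 4.4 Computational and Statistical Phase Transition

By Theorems 4.2 and 4.5, the optimal exponent among tests of order $D$ is $\Gamma d^{o(1)}$ whenever $C\log d\le D\le d^{o(1)}$.

For example, take $s=d^{0.45}$ and $\alpha=\beta=d^{-0.2}$, and let $n=d^p$. Detection is tractable for all $p>0.8$. Throughout this range the earlier guarantee is $N\beta^2=d^{p-0.8}$, and the statistical optimum is $n\alpha=d^{p-0.2}$. Away from the boundary values excluded by (1.2), formula (1.3) gives:

| Range of $p$ | $\log_d\Gamma$ | Cheapest way to hide the signal |
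|---|---|---|
| $(0.8,1.2)$ | $p-0.35$ | noise cancels the mean |
| $(1.2,1.7)$ | $p-0.30$ | canceling the second moment dominates the cost |
| $(1.7,1.8)$ | $1.5p-1.15$ | outliers cancel the third moment |
| $(1.8,2)$ | $p-0.25$ | noise cancels the third moment |
| $(2,\infty)$ | $p-0.20$ | no observation is shifted |

In general, $\Gamma$ jumps by a polynomial factor at $N=\beta^{-2k}$ for each even $k$ with $\alpha\mu^{2k-2}\ll1$. The number of jumps is therefore unbounded over the parameter space.

For sparse sets with $s^2\ll d$, $n\le d$ and $n\alpha\le s^2$, Hypothesis 3.2 determines the exponent of *all* polynomial-time tests to be $\Gamma d^{o(1)}$. Indeed, if $k=1$ and $\alpha\mu^2\ll1$, Theorem 4.3 applies. If $k=1$ and $\alpha\mu^2\ge d^{-o(1)}$, then $\Gamma=n\alpha d^{-o(1)}$ and Proposition 4.4 applies. If $k\ge2$, then $N\mu^4\gg s^2\ge n\alpha$, so $\Gamma=n\alpha$.

For the gaps with $k\ge2$, and for perfect matchings, we have no reduction from planted clique. There the lower bound is for the class in Definition 3.1. Lemma 4.1 and (2.2) do show that any test beating $\Gamma$ by a polynomial factor would distinguish $\overline{\mathbb Q}$ from the null with vanishing error. That is a sparse non-Gaussian component problem below its low-degree threshold.

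## 5 Proof of Theoretical Results

### 5.1 Proof of Lemma 4.1

Since $\Gamma<n\alpha$, one of two cases holds. In each we choose an outlier weight $\alpha'$ and a scale $\rho\ge1$.

- **Case (i):** $\Gamma=N\mu^{2k}$. Set $\alpha'=0$ and $\rho=1$.
- **Case (ii):** $k\ge3$ is odd and $\Gamma=\max\{N\mu^{2k-2},n\alpha\mu^2r^{2-k}\}$. Set $\rho=rd^{-\epsilon'}$ and $\alpha'=\alpha\rho^{-k}$, where the constant $\epsilon'\in(0,\epsilon/k)$ is small enough that $\rho\ge1$.

Put
$$
c_j=\alpha\mu^j+\alpha'(-\rho\mu)^j,\qquad \eta=\max_{1\le j\le k}|c_j|.
$$
In case (i), $\eta=\alpha\mu^k$. In case (ii), $c_k=0$, so $\eta\le2\alpha\mu^{k-1}$. In both cases $n\eta^2\le4\Gamma<4n\alpha$, and hence $\eta\to0$.

The functions $H_l\mathbb 1_{[-1,1]}$, $0\le l\le k$, are linearly independent in $L^2(g)$. Their dual basis consists of bounded functions $\psi_0,\dots,\psi_k$, depending only on $k$, with
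$$
\mathbb E[\psi_j(G)H_l(G)]=\mathbb 1(j=l)\qquad(0\le j,l\le k).
$$
Let $\psi=\sum_{j=1}^kc_j\psi_j$. Then $\|\psi\|_\infty\le C\eta$ and $\mathbb E\psi(G)=0$. Consequently
$$
\nu(u)=\big(1-\alpha-\alpha'-\psi(u)\big)g(u)+\alpha g(u-\mu)+\alpha'g(u+\rho\mu)
$$
is a probability density. Its Hermite moments are
$$
b_j=\int H_j\,\nu=c_j-\mathbb E[\psi(G)H_j(G)]\qquad(j\ge1),
$$
and $b_1=\dots=b_k=0$.

Let $v_S=\mathbf 1_S/\sqrt s$. Under $\mathbb Q_S$, let $\langle v_S,x\rangle$ have density $\nu$, and let the orthogonal component be an independent standard Gaussian.

*Relative entropy.* The distribution $\mathbb P_S$ has the same form, with $\nu$ replaced by
$$
(1-\alpha-\alpha')g(u)+\alpha g(u-\mu)+\alpha'g(u).
$$
Apply joint convexity to the three pairs of components, and bound the first relative entropy by the $\chi^2$-divergence. This gives
$$
n\,\mathrm{KL}(\mathbb Q_S\|\mathbb P_S)\le Cn\eta^2+\tfrac12n\alpha'\rho^2\mu^2 .
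$$
The first term is at most $C\Gamma$. The second vanishes in case (i). In case (ii) it is at most $d^{(k-2)\epsilon'}n\alpha\mu^2r^{2-k}\le d^{(k-2)\epsilon'}\Gamma$. This proves the entropy bound.

*Correlations.* The ratio $\nu/g$ lies in $L^2(g)$ and equals $1+\sum_{j>k}b_jH_j/j!$. By (2.3),
$$
h(z)-1=\sum_{j>k}\frac{b_j^2}{j!}\Big(\frac zs\Big)^j\ge0 .
$$
Split $b_j$ into its three summands. For the two shifted components use $\sum_{j>k}x^j/j!\le x^{k+1}e^x$. For $\psi$ use Parseval's identity and $z\le s$. We obtain
$$
n(h(z)-1)\le3z^{k+1}\Big[N\beta^{2k+2}e^{\beta^2z}+n\alpha'^2(\rho\beta)^{2k+2}e^{\rho^2\beta^2z}+\frac{Cn\eta^2}{s^{k+1}}\Big].
$$
The first coefficient is $r^{-2}\ll1$. The second is zero or $\rho^2/r^2\ll1$. The third is at most
$$
CN\mu^{2k}/s^{k+1}=Cr^{-2}\mu^{-2}\ll1 .
$$
Finally, $\beta\le\rho\beta\le r\beta=(N\beta^{2k})^{-1/2}\ll1$. This proves (4.1). ∎

### 5.2 Proof of Theorem 4.2

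Let $F$ certify that $\phi$ has order $D$.

If $\Gamma=n\alpha$, use $\mathbb P_S^n\ge(1-\alpha)^n\mathbb P_0^n$ and $\mathbb P_0^n(\phi=1)\le\|F\|_2\le1/2$. These give $\overline{\mathbb P}(\phi=0)\ge(1-\alpha)^n/2$, as required.

Otherwise apply Lemma 4.1 with $\epsilon/2$, and put $\ell_S=d\mathbb Q_S/d\mathbb P_0$. The expansion
$$
\frac{d\overline{\mathbb Q}}{d\mathbb P_0^n}=\sum_{I\subseteq[n]}\mathbb E_S\prod_{i\in I}\big(\ell_S(x_i)-1\big)
$$
is orthogonal in $L^2(\mathbb P_0^n)$. Its terms with $|I|>D$ are orthogonal to $F$. The sum $L_D$ of the remaining terms satisfies
$$
\|L_D\|_2^2=\sum_{t=0}^D\binom nt\mathbb E(h(Z)-1)^t\le1+\sum_{t=1}^D\delta^t\,\mathbb E\big[Z^{(k+1)t}e^{\delta tZ}\big].
$$
Choose $c$ so that $\delta D^{k+1}\to0$ for $D\le d^c$. Then $e^{\delta tZ}\le e^{Z/2}$ for $t\le D$. Also $Z^m\le(2m)^me^{Z/2}$ for every integer $m\ge1$. By (2.1),
$$
\|L_D\|_2^2\le1+C_0\sum_{t\ge1}\big[\delta\,(2(k+1)D)^{k+1}\big]^t=1+o(1).
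$$
Therefore
$$
\overline{\mathbb Q}(\phi=1)\le\mathbb E_{\overline{\mathbb Q}}F=\mathbb E_0[L_DF]\le\tfrac12+o(1).
$$
Thus $\overline{\mathbb Q}(\phi=0)\ge1/3$, and (2.2) completes the proof. ∎

### 5.3 Proof of Theorem 4.3

Suppose that $\log(1/R(\phi))/(N\mu^2)\to\infty$ along a subsequence. We use $\phi$ to detect a planted clique along that subsequence.

*Parameters.* Set
$$
m=\lceil n\alpha\beta^2\log^4d\rceil,\qquad p=\alpha/m,\qquad \kappa=8\max\{m,s\}.
$$
Here $m\gg1$ because $N\beta^2\gg1$. Up to logarithmic factors, $m^2=n\cdot N\beta^4$ and $ms=n\alpha\mu^2$. The assumptions therefore give $m\kappa\ll n$ and $s\kappa\ll d$.

Take $M=\lceil\kappa^2d^{c}\rceil$ with $c>0$ small enough that
$$
a_0=\lceil2mM/\kappa\rceil\le n,\qquad b_0=\lceil2sM/\kappa\rceil\le d .
$$
Then $a_0+b_0\le M$, and $n,d$ are polynomial in $M$. Moreover, $\kappa\le M^{1/2-c'}$ for some $c'>0$.

Given a graph on $M$ vertices, form the adjacency matrix between its first $a_0$ vertices and its next $b_0$ vertices. If a clique is planted, its counts in these two sets are hypergeometric, with means at least $2m$ and $2s$. By Chebyshev's inequality, they are at least $m$ and $s$ with probability $1-o(1)$. On this event, some pair $(a^*,b^*)$ has exactly $m$ clique vertices among the first $a^*$ rows and exactly $s$ among the first $b^*$ columns. We choose this pair as a function of the clique's location alone.

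*Step 1: Gaussian entries.* Let $\gamma=1/\log d$, and define
$$
g_1(u)=\min\{g(u-\gamma),2g(u)\},\qquad g_0=2g-g_1 .
$$
These functions have masses $1-\zeta$ and $1+\zeta$, where
$$
\zeta\le\mathbb P\big(G+\gamma>\gamma^{-1}\log2\big)=d^{-\omega(1)}.
$$
Replace each entry $e\in\{0,1\}$ by a draw from the normalized density $g_e$, using rejection sampling. A clique edge is mapped to within total variation $\zeta$ of $N(\gamma,1)$. A fair bit is mapped to within $\zeta$ of $N(0,1)$. At total cost $nd\zeta=o(1)$, we may treat these laws as exact.

*Step 2: Trials.* For each $(a,b)\in[a_0]\times[b_0]$, do the following.

1. Keep the upper-left $a\times b$ block, pad it to size $n\times d$ with fresh standard Gaussians, and permute the columns uniformly. Call the result $Y$.
2. Draw an $n\times n$ matrix $B$ with independent $\mathrm{Bernoulli}(p)$ entries. Set $A=(\beta/\gamma)(B-p\mathbf 1\mathbf 1^\top)$.
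3. If $\|A\|_{\rm op}>1$, skip this trial. Otherwise run $\phi$ on the rows of
$$
X=AY+(I-AA^\top)^{1/2}Y',
$$
where $Y'$ is a fresh standard Gaussian matrix.

Report a clique if any trial rejects.

*No clique.* Given $B$, the matrix $X$ has independent standard Gaussian entries. The probability of reporting a clique is at most $nd\,R(\phi)+o(1)$. This tends to zero because $N\mu^2\gg1$.

*Planted clique.* The matrix Bernstein inequality (Tropp, 2012) gives
$$
\mathbb P\big(\|B-p\mathbf 1\mathbf 1^\top\|_{\rm op}\ge u\big)\le2n\exp\Big(-\frac{u^2}{2np+2u/3}\Big).
$$
Take $u=\gamma/\beta\gg1$. Since $np\le\beta^{-2}\log^{-4}d$, this probability tends to zero. So the trial $(a^*,b^*)$ is skipped with probability $o(1)$.

Condition on the clique's location. In that trial, $Y$ is standard Gaussian noise plus $\gamma\mathbf 1_J\mathbf 1_S^\top$, where $|J|=m$ and $S$ is uniform in $\mathcal C$. The entries of $B\mathbf 1_J$ are independent $\mathrm{Binomial}(m,p)$ variables, and $pm=\alpha$. Thus $X$ is within total variation $o(1)$ of $\overline{\mathbb Q}$, where $\mathbb Q_S$ is now the law of
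$$
(y-\alpha)\beta\mathbf 1_S+N(0,I_d),\qquad y\sim\mathrm{Binomial}(m,p).
$$
Since $\mathbb P(y\ge1)\le\alpha$, we can couple $y$ with $y'\sim\mathrm{Bernoulli}(\alpha)$ so that $y'=1$ whenever $y\ge1$. Then
$$
\mathbb E(y-y')=0,\qquad \mathbb E(y-y')^2=\mathbb E\,y(y-1)\le\alpha^2 .
$$
Joint convexity gives
$$
\mathrm{KL}(\mathbb Q_S\|\mathbb P_S)\le\frac{\mu^2}2\,\mathbb E(y-\alpha-y')^2\le\alpha^2\mu^2 .
$$
By (2.2),
$$
\overline{\mathbb Q}(\phi=0)\le\frac{N\mu^2+\log2}{\log(1/R(\phi))}\to0 .
$$
The algorithm therefore reports a clique with probability $1-o(1)$, contradicting Hypothesis 3.2. ∎

### 5.4 Proof of Proposition 4.4

The inequality $\mathbb P_S^n\ge(1-\alpha)^n\mathbb P_0^n$ gives the lower bound.

For the upper bound we use the scan test of Wang, Gu and Liu with a smaller window. Let $s'=\lceil8\beta^{-2}\log(100/\alpha)\rceil$, which is at most $s$ because $\mu\gg1$. Reject if, for some $s'$-set $J$, at least $n\alpha/4$ observations satisfy
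$$
\textstyle\sum_{l\in J}x_{il}\ge\beta s'/2 .
$$
Under the null, one observation satisfies this with probability at most $e^{-\beta^2s'/8}\le\alpha/100$. A union bound and Chernoff's inequality bound the type-I error by $d^{s'}(e/25)^{n\alpha/4}$. This is at most $e^{-n\alpha/4}$, because $s'\log d\ll n\alpha$.

Under $\mathbb P_S$, fix $J\subseteq S$. The same probability is now at least $\alpha/2$, so the type-II error is at most $e^{-n\alpha/16}$. ∎

### 5.5 Proof of Theorem 4.5

*Running time.* Program (4.2) has $n$ moment matrices of size $d^{O(K)}$. For $|a|\le K/2$, expand $z^{2a}$ in Hermite polynomials. The constraints then give $\sum_i\widetilde{\mathbb E}_iz^{2a}\le Cn$. All diagonal entries, and hence all entries, of the moment matrices are at most $Cn$ in absolute value.

Taking every $\widetilde{\mathbb E}_i$ to be Gaussian expectation is strictly feasible, with inverse-polynomial slack. The ellipsoid method therefore computes $W^2$ to additive error one in polynomial time. This suffices because our threshold $t$ will tend to infinity.

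*Lipschitz property.* At a fixed feasible point, the objective equals $\sum_i\|x_i-\widetilde{\mathbb E}_iz\|^2$ plus a nonnegative constant. Its square root is $1$-Lipschitz in $X$. The feasible set does not depend on $X$, so $W$ is also $1$-Lipschitz.

*The null hypothesis.* Put $m=\lceil\log d\rceil$ and
$$
T_a=\frac1n\sum_iH_a(x_i),\qquad F=\sum_{1\le|a|\le K}(T_a/\tau)^{2m}.
$$
If all $|T_a|\le\tau$, evaluation at the data points is feasible and $W=0$. Hence $\phi\le\mathbb 1(W>0)\le F$. Hypercontractivity gives
$$
\|T_a\|_{4m}\le(4m)^{K/2}\sqrt{K!/n}=o(\tau).
$$
Thus $\|F\|_2\le(d+1)^K\,o(1)^{2m}\to0$, and $\phi$ has order $2m$. Zero is also a median of $W$, so
$$
\mathbb P_0^n(\phi=1)\le e^{-t^2/2}. \tag{5.1}
$$

*A deterministic inequality.* Fix $S$, and put $v=\mathbf 1_S/\sqrt s$ and $u_i=\langle v,x_i\rangle$. Consider
$$
f=H_j+\lambda H_{j+1},\qquad 1\le j\le k,\quad 0\le\lambda\le1/\mu,\quad \deg f\le K .
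$$
Suppose that, for some $L\ge0$,
$$
f''\ge-L\ \text{ on }\mathbb R,\qquad \tau\big(s^{j/2}+\lambda s^{(j+1)/2}\big)\le\alpha\mu^j/4. \tag{5.2}
$$
The univariate polynomial
$$
U\mapsto f(U)-f(u_i)-f'(u_i)(U-u_i)+\tfrac L2(U-u_i)^2
$$
is nonnegative. It is therefore a sum of squares of polynomials of degree at most $K/2$. Substitute $U=\langle v,z\rangle$ and apply an optimal solution of (4.2). Positivity of $\widetilde{\mathbb E}_i$ gives
$$
\big(\widetilde{\mathbb E}_i(U-u_i)\big)^2\le\widetilde{\mathbb E}_i(U-u_i)^2\le\widetilde{\mathbb E}_i\|z-x_i\|^2 .
$$
By (2.3), the identity $\|v\|_1=\sqrt s$, and (5.2), we also have $\sum_i\widetilde{\mathbb E}_if(U)\le n\alpha\mu^j/4$. Summing over $i$ and applying Cauchy–Schwarz yields
$$
\sum_if(u_i)\le\frac{n\alpha\mu^j}4+W\Big(\sum_if'(u_i)^2\Big)^{1/2}+\frac L2W^2. \tag{5.3}
$$

*The alternative hypothesis.* Let $y_i$ indicate whether observation $i$ is shifted. Except with probability $2e^{-n\alpha/8}$, we have $n\alpha/2\le\sum_iy_i\le2n\alpha$. Condition on any such labels. The $u_i$ are then independent $N(\mu y_i,1)$ variables, and
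$$
\mathbb E\sum_if(u_i)\ge\frac{n\alpha\mu^j}2,\qquad V:=\mathbb E\sum_if'(u_i)^2\le Cn(1+\alpha\mu^{2j-2}).
$$
The Poincaré inequality bounds the variance of $\sum_if(u_i)$ by $V$. By Chebyshev's and Markov's inequalities, with probability at least $1/2$ we have both
$$
\sum_if(u_i)\ge\frac{n\alpha\mu^j}2-2\sqrt V,\qquad \sum_if'(u_i)^2\le4V .
$$
On this event, (5.3) gives $n\alpha\mu^j/4\le2\sqrt V(W+1)+LW^2/2$. Consequently
$$
(W+1)^2\ge c\min\{N\mu^{2j},\ n\alpha\mu^2,\ n\alpha\mu^j/L\}, \tag{5.4}
$$
where the last term is omitted if $L=0$.

*Choice of $f$.* For each $j\le k$, assumption (1.2) implies $\tau s^{j/2}\le\alpha\mu^j/8$.

If $j=1$ or $j$ is even, take $\lambda=0$. Then $H_j''$ is bounded below by a constant. The right side of (5.4) is therefore at least
$$
c\min\{N\mu^{2j},n\alpha\}. \tag{5.5}
$$
With $j=k$, this is $c\Gamma$ when $k=1$ or $k$ is even.

If $k\ge3$ is odd, we may use (5.5) with $j=k-1$. We may also take $j=k$ and
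$$
\lambda=\frac{\alpha\mu^k}{8\tau s^{(k+1)/2}}=\frac1{8r\mu(\log d)^K}\le\frac1\mu .
$$
The second condition of (5.2) then holds, and $\deg f=k+1=K$. Moreover,
$$
f''=k(k-1)H_{k-2}+\lambda(k+1)kH_{k-1}.
$$
Because $k-1$ is even, $f''(u)\ge0$ for $|u|\ge C/\lambda$. On the remaining interval, $|f''|=O(\lambda^{2-k})$. Thus (5.2) holds with $L=O(\lambda^{2-k})$, and the right side of (5.4) is at least
$$
(\log d)^{-C}\min\{N\mu^{2k},\ n\alpha,\ n\alpha\mu^2r^{2-k}\}. \tag{5.6}
$$
The larger of (5.5) with $j=k-1$ and (5.6) is at least $\Gamma/(\log d)^C$.

*Conclusion.* Note that $\Gamma\ge\min\{n\alpha,N\mu^2\}\gg1$. Choose $t^2=c\Gamma$ when $k=1$ or $k$ is even, and $t^2=\Gamma/(\log d)^C$ otherwise. With suitable constants, $W\ge3t$ with conditional probability at least $1/2$. Given the labels, the data are a translate of a standard Gaussian. Concentration therefore gives
$$
\mathbb P_S^n(\phi=0)\le\mathbb P_S^n(W<2t)\le e^{-t^2/2}+2e^{-n\alpha/8}.
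$$
Together with (5.1) and $\Gamma\le n\alpha$, this proves the theorem. ∎
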